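# THE MODEL MATCHING PROBLEM FOR POLYNOMIAL DISCRETE SYSTEMS WITH A PRODUCT SENSOR. UNDECIDABILITY OF THE NON-LINEAR BEZOUT IDENTITY.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear model matching rests on the equation $RA+SB=A_d$, which is solved by the Euclidean algorithm. We prove that no algorithm decides the solvability of its non-linear counterpart $H\ast[B,A]=A_d$, where $\ast$ denotes substitution and $H$ may contain cross-products. This holds for the single-input, single-output plants
$$z(t)=u(t)+V(z(t-1),\ldots,z(t-300)),\qquad y(t)=z(t-1)z(t-2),$$
with $V$ an integer polynomial of unrestricted degree, and for any fixed asymptotically stable linear model $A_d$. The problem stays undecidable if we allow all controllers that are bounded on bounded sets of past signals. Consequently, it is undecidable whether two difference polynomials in one unknown generate the whole ring in characteristic zero, and whether a polynomial state-space system satisfies a recursive polynomial input-output equation. For a linear sensor $B$, in contrast, we characterize effectively the plants that satisfy the Bezout identity.

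**Keywords:** Non-linear, Discrete, Model Matching, Bezout Identity, Difference Polynomials, Undecidability.

## 1 Introduction

Polynomial discrete systems are described by finitely many coefficients, so one may hope to carry out their design by computer algebra. Kotsios [8] pursued this programme for the recursive equations
$$y(t)=f\big(y(t-1),\ldots,y(t-m),u(t),\ldots,u(t-m)\big),\tag{1}$$
where the polynomial $f$ may contain cross-products of inputs and outputs. He writes such systems by means of $\delta\epsilon$-polynomials, and replaces ordinary multiplication by substitution, called the star-product. He then asks how the polynomial method of linear design can be extended to non-linear systems. His answer is a procedure resembling Euclidean division, which gives sufficient conditions for matching an autonomous linear model by linear feedback.

The present paper examines the equation on which the linear method rests. Let us recall it [2]. A linear plant is written as
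$$Az(t)=u(t),\qquad y(t)=Bz(t),\tag{2}$$
where $A,B$ are polynomials in the delay, $z$ is the partial state and $y$ is the measurement. The controller $Ru=r-Sy$ produces the closed loop $(RA+SB)z=r$. Thus the model $A_dz=r$ is matched when $RA+SB=A_d$. Every model can be matched exactly when the Bezout identity $RA+SB=1$ is solvable.

Now let $A$ and $B$ be non-linear, and let the controller be a polynomial $H$ in the delays of $y$ and $u$. In the notation of [8], recalled in Section 2, the two equations become
$$H\ast[B,A]=A_d,\qquad H\ast[B,A]=\delta_0 .\tag{3}$$
Two classical results suggest that the second one should be solvable by successive divisions. For linear polynomials this is Euclid's algorithm. For non-linear polynomials without delays it is the theorem of Abhyankar, Moh and Suzuki [1], [16]: two polynomials that generate $\mathbb R[x]$ can be reduced to a trivial pair by repeatedly subtracting from one a polynomial in the other.

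A short example shows what changes when delays and products occur together. Take the plant
$$z(t)=u(t)+z(t-1)z(t-3)z(t-4)^2z(t-6)z(t-7),\qquad y(t)=z(t-1)z(t-2).\tag{4}$$
The signal $E(t)=y(t-1)u(t)+y(t)y(t-2)^2y(t-5)$ equals $y(t-1)z(t)$. Hence
$$z(t)=u(t)+E(t-1)E(t-4),$$
and the Bezout identity holds. Nevertheless, no chain of divisions reduces this pair to a trivial one (Proposition 2.2).

Our main result, Theorem 5.1, is that no other algorithm can take the place of division. We keep the sensor of (4), and to each Turing machine we assign a plant of order at most 300 with the following properties.

- If the machine halts from every configuration, then the Bezout identity is solvable and polynomial controllers match all linear models.
- Otherwise the plant has trajectories on which $z$ is arbitrarily large, while $y$ and $u$ stay below a fixed bound for all time. Then no controller that is bounded on bounded sets matches an asymptotically stable model.

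The same plants show that one cannot decide whether a polynomial state-space system can be written in the form (1), or whether it is input/output-to-state stable. Degree two is the least possible degree of the sensor for undecidability of the Bezout identity, since Theorem 2.1 decides it for linear sensors.

Non-linear Bezout identities have long been studied for operators, see for instance [18]. Belikov, Halás, Kotta and Moog [3] treat model matching through one-forms and transfer functions, a setting in which division by signals is allowed. Sontag [14] proved that finite-dimensional polynomial systems satisfy rational input-output equations, and he also studied recursive ones.

The closest algorithmic results we know come from difference and differential algebra. Consistency of difference equations in sequences over an algebraically closed field is decidable [11]. Radical ideal membership and consistency in real sequences are undecidable [12], and so is ideal membership for differential polynomials with at least two derivations [17]. The reductions of [12] use systems of many equations in many unknown sequences. Here there is one unknown sequence and there are two polynomials, one of them fixed and the other of bounded order.

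Our source of undecidability is Hooper's theorem [7]. It was applied to piecewise affine systems in [4], and the coding of a tape by two numbers is taken from that literature [10], [4]. Markers are a familiar device of symbolic dynamics [6]. The new step is to run the machine on orders of vanishing, and to impose all its rules through a single scalar recursion whose markers are monomials in the measurement.

Section 2 contains the algebraic framework. Sections 3 and 4 contain the construction, and Section 5 applies it to model matching. Throughout, $\mathbb Z,\mathbb Q,\mathbb R$ denote the integers, the rationals and the reals.

## 2 The $\delta\epsilon$-Polynomials and the Bezout Identity

We first recall the notation of [8]. A *$\delta$-polynomial* is a real polynomial in $\delta_0,\delta_1,\ldots$. It acts on a sequence $z$ by the replacement of $\delta_i$ with $z(t-i)$. For instance, $\delta_1\delta_2z(t)=z(t-1)z(t-2)$. A *$\delta\epsilon$-polynomial* acts on a pair $[y,u]$, with $\delta_i$ standing for $y(t-i)$ and $\epsilon_j$ for $u(t-j)$. The star-product is composition, so that $(H\ast[B,A])z=H[Bz,Az]$.

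**Definition 2.1** A *plant* is a system (2) with $A=\delta_0-V$, where $V$ and $B$ are $\delta$-polynomials in $\delta_1,\delta_2,\ldots$ without constant terms. A *trajectory* is any $z:\mathbb Z\to\mathbb R$, together with $u=Az$ and $y=Bz$. The plant is *unimodular* if $H\ast[B,A]=\delta_0$ for some $\delta\epsilon$-polynomial $H$. A *linear model* is a polynomial $A_d=\delta_0+a_1\delta_1+\cdots+a_k\delta_k$.

We calculate in the polynomial ring $\mathcal S=\mathbb R[z_t:t\in\mathbb Z]$. For $F\in\mathcal S$, the *shift* $F^{(a)}$ is obtained by replacing each $z_t$ with $z_{t+a}$. We write $u_t,y_t,V_t\in\mathcal S$ for $Az(t),Bz(t),Vz(t)$, and we put
$$\mathcal B=\mathbb R[y_t,u_t:t\in\mathbb Z]\subseteq\mathcal S .$$
This subring is invariant under all shifts.

**Proposition 2.1** *For a plant, the following are equivalent:*

*(i) $\mathcal B=\mathcal S$.*

*(ii) The plant is unimodular.*

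*(iii) For every linear model $A_d$ there is a $\delta\epsilon$-polynomial $K$, not involving $\epsilon_0$, such that $(\epsilon_0+K)\ast[B,A]=A_d$.*

**Proof:** Assume (i), and let $\mathcal B_0=\mathbb R[y_s,u_s:s\le0]$. For some $d\geq 0$, the variable $z_0$ is a polynomial in the $y_s,u_s$ with $s\le d$. By shifting, $z_t\in\mathcal B_0$ for all $t\le -d$. The recursion $z_t=u_t+V_t$ then gives $z_t\in\mathcal B_0$ for $t=-d+1,\ldots,0$. This is (ii).

Given (ii), take $K=(A_d-A)\ast H$. It does not involve $\epsilon_0$, because $A_d-A$ does not involve $\delta_0$. This proves (iii). Finally, (iii) with $A_d=\delta_0$ gives (i). $\Box$

The next lemma is a form of Cohn's existence theorem [5]. We include its short proof.

**Lemma 2.1** *Let $\mathbb K$ be a field with an automorphism $\tau$, extended to $\mathbb K[x_t:t\in\mathbb Z]$ by $\tau x_t=x_{t+1}$. Let $G$ be an irreducible polynomial whose first and last variables are $x_0$ and $x_w$. Then there is a sequence $(\zeta_t)$ in an extension field of $\mathbb K$ at which all the $\tau^aG$, $a\in\mathbb Z$, vanish, and for which $\zeta_0,\ldots,\zeta_{w-1}$ are algebraically independent over $\mathbb K$.*

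**Proof:** If $w=0$, choose a root of each $\tau^aG$. Otherwise take indeterminates $\zeta_0,\ldots,\zeta_{w-1}$, and work in an algebraic closure of the field they generate.

Suppose that $\zeta_a,\ldots,\zeta_{a+w-1}$ are independent. Choose a root $\zeta_{a+w}$ of the non-constant polynomial $(\tau^aG)(\zeta_a,\ldots,\zeta_{a+w-1},x)$. The relations among $\zeta_a,\ldots,\zeta_{a+w}$ form a prime ideal of height one, which is therefore generated by $\tau^aG$. Every non-zero multiple of $\tau^aG$ involves $x_a$, so $\zeta_{a+1},\ldots,\zeta_{a+w}$ are again independent. We can thus continue to the right, and symmetrically to the left. $\Box$

We identify a linear form $\sum c_tz_t$ with the Laurent polynomial $\sum c_tX^t$.

**Theorem 2.1** *A plant with a non-zero linear $B$ is unimodular if and only if $u_0=L+G$, where $G\in\mathbb R[y_t:t\in\mathbb Z]$ and $L$ is a linear form coprime to $y_0$ in $\mathbb R[X,X^{-1}]$. For plants with rational coefficients this condition is decidable.*

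**Proof:** Suppose that $u_0=L+G$, with $L$ linear and $G\in\mathbb R[y_t:t\in\mathbb Z]$. Then $\mathcal B$ is generated by the shifts of the linear forms $y_0$ and $L$. It equals $\mathcal S$ exactly when $z_0$ lies in the span of these shifts, that is, when the two forms are coprime. It remains to show that every unimodular plant has such a decomposition.

Let $q$ be the difference between the last and first indices in $y_0$. Then $z_1,\ldots,z_q$ and the $y_t$ form a system of coordinates of $\mathcal S$. Write $u_0=U(z_1,\ldots,z_q;y)$ in these coordinates. If $q=0$, take $L=0$.

Otherwise, let $\kappa$ be the solution of $B\kappa=0$ with indeterminate values $\kappa_1,\ldots,\kappa_q$. The field $\mathbb K=\mathbb R(\kappa_1,\ldots,\kappa_q)$ has the automorphism $\kappa_t\mapsto\kappa_{t+1}$. Put
$$\Delta=u_0(z+\kappa)-u_0(z)=U(z_1+\kappa_1,\ldots,z_q+\kappa_q;y)-U(z_1,\ldots,z_q;y).$$
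If $\Delta\notin\mathbb K$, apply Lemma 2.1 to a shift of one of its irreducible factors. We obtain two different sequences $\zeta$ and $\zeta+\kappa$ with the same $u$ and the same $y$, which contradicts $\mathcal B=\mathcal S$. Hence $\Delta$ depends only on $\kappa$. Differentiating at $\kappa=0$, we find that every $\partial U/\partial z_i$ is constant. Thus $U=L(z_1,\ldots,z_q)+G(y)$.

The decision procedure computes $U$, checks that it has this form, and computes one greatest common divisor. $\Box$

Let $Y_t,U_t$, $t\in\mathbb Z$, be indeterminates. We call a plant *rectifiable* if there are $G,G'\in\mathbb R[Y_t,U_t:t\in\mathbb Z]$ whose shifts form a system of coordinates of this ring, and for which $G(y,u)=0$ and $G'(y,u)=z_0$.

A division step subtracts from one member of a pair a polynomial in the shifts of the other, so it is a change of coordinates. Therefore a pair that can be reduced to $(0,\delta_0)$ by divisions, shifts and scalings is rectifiable. By Theorem 2.1, this includes all unimodular plants with a non-zero linear sensor.

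**Proposition 2.2** *The unimodular plant (4) is not rectifiable.*

**Proof:** Let $I$ be the ideal of relations among the $y_t,u_t$. The $y_t$ are algebraically independent, and we identify the field they generate with $\mathbb K=\mathbb R(Y_t:t\in\mathbb Z)$. Put
$$E_t=Y_{t-1}U_t+Y_tY_{t-2}^2Y_{t-5},\qquad F=E_0E_1-Y_{-1}Y_0Y_2 .$$
Since $E_t(y,u)=y_{t-1}z_t$, we have $F\in I$. After an affine change of $U_0,U_1$ over $\mathbb K$, the polynomial $F$ has the form $xx'-c$ with $c\neq0$. It is therefore irreducible over $\mathbb K$. It is also primitive over $\mathbb R[Y_t:t\in\mathbb Z]$, since the monomials $U_0$ and $U_1$ have the coprime coefficients $Y_1Y_{-1}^3Y_{-4}$ and $Y_0^2Y_{-2}^2Y_{-5}$.

Suppose that $G,G'$ rectify the plant. Then the shifts of $G$ generate $I$. Being a coordinate, $G$ is irreducible and has a non-zero linear part. It involves some $U_t$, and after a shift its first and last such variables are $U_0$ and $U_w$. If $w\ge2$, Lemma 2.1 gives a zero of all the shifts of $G$ with $\zeta_0,\zeta_1$ independent over $\mathbb K$. This contradicts $F\in I$. Hence $G\in\mathbb K[U_0,U_1]$.

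The substitutions $z_t\mapsto c^{(-1)^t}z_t$, $c\ne0$, fix every $y_t$, so $z_0$ is transcendental over $\mathbb K$. So is $u_0$, because $z_0\in\mathbb K(u_0)$. The relations between $u_0$ and $u_1$ over $\mathbb K$ are thus the multiples of $F$. By Gauss's lemma, $F$ divides $G$ as a real polynomial. But $F$ has no term of degree less than three, while $G$ has a linear term. This is a contradiction. $\Box$

## 3 The Equations of a Turing Machine

Let $\mathcal T$ be a Turing machine with tape symbols $0,\ldots,m-1$ and at least one instruction. An instruction assigns to a state $q$ and a scanned symbol $s$ a new state $q'$, a written symbol $s'$ and a direction, left or right. The machine halts when no instruction applies.

A *configuration* consists of a state and an arbitrary two-sided infinite tape, indexed relative to the head. The machine is *mortal* if it halts from every configuration, and *immortal* otherwise.

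**Theorem 3.1 (Hooper [7])** *No algorithm decides whether a given Turing machine is mortal.*

The configurations form a compact space, and one step of the machine is a continuous map defined on a closed subset. Hence a machine with arbitrarily long runs has a run indexed by all of $\mathbb Z$, and in particular it is immortal.

A *move* is a triple $(q,s,s'')$, where $(q,s)$ has an instruction and $s''$ is any symbol, understood as the next one to be scanned. A move *follows* $(q,s,s'')$ if it begins with $(q',s'')$. We identify the moves with the integers $e=1,\ldots,J$, and we set
$$N=2m,\qquad \Lambda_e(\lambda)=\prod_{e'\ne e}(\lambda-e').$$

Take two tuples of variables $x=(g,\alpha,\bar\alpha,\beta,\bar\beta,\lambda)$ and $x'=(g',\alpha',\bar\alpha',\beta',\bar\beta',\lambda')$. For a move $e$ with written symbol $s'$ and next symbol $s''$, put
$$(\varphi_e,\psi_e)=\begin{cases}\big((\alpha')^N-g^{2s'}\alpha,\ \ \beta^N-g^{2s''}\beta'\big)&\text{if the head goes right,}\\[2pt] \big(\alpha^N-g^{2s''}\alpha',\ \ (\beta')^N-g^{2s'}\beta\big)&\text{if the head goes left.}\end{cases}$$
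The *equations of the machine* are the following seven integer polynomials in $x,x'$:
$$f_1=g'-g,\qquad f_2=\alpha'\bar\alpha'-g',\qquad f_3=\beta'\bar\beta'-g',\qquad f_4=\prod_e(\lambda'-e),$$
$$f_5=\sum_e\Lambda_e(\lambda)\prod_{e'\text{ follows }e}(\lambda'-e'),\qquad f_6=\sum_e\Lambda_e(\lambda)\varphi_e,\qquad f_7=\sum_e\Lambda_e(\lambda)\psi_e .$$

**Proposition 3.1**

*(a) If $\mathcal T$ is immortal, then for each real $g\in(0,1)$ there are points $x_j\in\{g\}\times(0,1]^4\times\{1,\ldots,J\}$, $j\in\mathbb Z$, with $f_i(x_{j-1},x_j)=0$ for all $i,j$.*

*(b) Let $v$ be a valuation, with any ordered value group, on a field of characteristic zero, and suppose that $v$ is trivial on $\mathbb Q$. Let $x_j$, $j\le0$, be tuples with entries in its valuation ring such that*
$$v(g_j)>0,\qquad v\big(f_i(x_{j-1},x_j)\big)\ge N\,v(g_j)\qquad(1\le i\le7,\ j\le0).\tag{5}$$
*Then $\mathcal T$ is immortal.*

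**Proof:** (a) Take a run indexed by $\mathbb Z$, and let $\lambda_j$ be the move made from its $j$-th configuration. Code a half-tape $s_1s_2\ldots$, read away from the head, by the number $\sum_{i\geq 1}2s_iN^{-i}\in[0,1]$. Let $\xi_j$ and $\eta_j$ be the codes of the left and right half-tapes. A move to the right gives
$$N\xi_j=2s'+\xi_{j-1},\qquad N\eta_{j-1}=2s''+\eta_j,$$
and a move to the left gives the same relations with $\xi$ and $\eta$ exchanged. Therefore
$$x_j=(g,\ g^{\xi_j},\ g^{1-\xi_j},\ g^{\eta_j},\ g^{1-\eta_j},\ \lambda_j)$$
satisfies the seven equations.

(b) Since $N\ge2$, the condition on $f_1$ shows that $\gamma=v(g_j)$ does not depend on $j$. The conditions on $f_2,f_3$ give $v(\alpha_j\bar\alpha_j)=v(\beta_j\bar\beta_j)=\gamma$. So $\xi_j=v(\alpha_j)$ and $\eta_j=v(\beta_j)$ lie in $[0,\gamma]$.

Differences of distinct integers are units. Hence, by the condition on $f_4$, there is exactly one move $e_j$ with $v(\lambda_j-e_j)>0$, and this value is at least $N\gamma$. It follows that $\Lambda_{e_j}(\lambda_j)$ is a unit, while all the other $\Lambda_e(\lambda_j)$ have value at least $N\gamma$.

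The condition on $f_5$ now shows that $e_j$ follows $e_{j-1}$. The conditions on $f_6,f_7$ show that $\varphi_{e_{j-1}}$ and $\psi_{e_{j-1}}$, evaluated at $(x_{j-1},x_j)$, have value at least $N\gamma$. In each of these binomials the second term has value at most $(N-1)\gamma$, so its two terms have equal values. For a move to the right this says
$$N\xi_j=2s'\gamma+\xi_{j-1},\qquad N\eta_{j-1}=2s''\gamma+\eta_j .\tag{6}$$
For a move to the left, $\xi$ and $\eta$ are exchanged.

For a given $\theta\in[0,\gamma]$, there is at most one pair $(s,\theta')$, with $s$ a symbol and $\theta'\in[0,\gamma]$, such that $N\theta=2s\gamma+\theta'$. Define an infinite word $\operatorname{tape}(\theta)$ recursively. It is $s$ followed by $\operatorname{tape}(\theta')$ if this pair exists, and it is $000\ldots$ otherwise.

Let $c_j$ be the configuration with the state and scanned symbol of $e_j$, and with the half-tapes $\operatorname{tape}(\xi_j)$ and $\operatorname{tape}(\eta_j)$. By (6), one step of $\mathcal T$ takes $c_{j-1}$ to $c_j$. Thus $\mathcal T$ has arbitrarily long runs. $\Box$

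## 4 The Plant of a Turing Machine

From now on $B=\delta_1\delta_2$. We write $p_t=z_tz_{t+1}=y_{t+2}$, and we shall use the identities
$$p_1\,z_0z_3=p_0p_2,\qquad p_{t-2}\,z_t=p_{t-1}\,z_{t-2}.\tag{7}$$

The idea is the following. By the first identity, $z_0z_3$ is a rational function of the measurement, with denominator $p_1$. If $p_0,p_2$ are units and $F\cdot(z_0z_3)^N$ has no pole, then $F$ must vanish to the order of $p_1^N$. We place nine conditions of this type at the instants $10,20,\ldots,90$. A monomial $\mu$, the marker, allows us to isolate each of them from the shifted copies of the others. A tenth term, placed at the instant $100$, passes a large value of $z$ on to the next block.

**The Machine-to-Plant (MP) Algorithm**

**Input:** A Turing machine $\mathcal T$.

**Output:** A $\delta$-polynomial $V$ with integer coefficients.

**STEP 1:** Compute $N$ and $f_1,\ldots,f_7$.

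**STEP 2:** Let
$$D=\{i\in\mathbb Z:\ -98\le i\le88,\quad i\not\equiv5,6\pmod{10},\quad i\ne-2,1\},$$
and put
$$\mu=\prod_{i\in D}p_i,\qquad \nu=\prod_{i\in D,\ i\le4}p_i,\qquad M=\mu^{N+1},\qquad \omega=\nu^{2N}z_0z_3,\qquad \Omega=M\omega .$$

**STEP 3:** Put $\mathbf x=(p_1,p_{-5},p_{-15},p_{-25},p_{-35},p_{-45})$ and
$$W_{10i}=f_i(\mathbf x^{(-100)},\mathbf x)\,\omega^N\qquad(i=1,\ldots,7),$$
$$W_{80}=(\mu^{(-100)}-1)\,\omega,\qquad W_{90}=(1-M)\,\omega,\qquad W_{100}=\Omega .$$

**STEP 4:** Return the $\delta$-polynomial $V$ given by
$$V_t=\sum_{\rho\in\{10,20,\ldots,100\}}W_\rho^{(t-\rho)} .$$

The polynomials $W_{10},\ldots,W_{80}$ involve no variable later than $z_5$, and $W_{90},W_{100}$ involve none later than $z_{89}$. None of the ten involves a variable earlier than $z_{-198}$, and none has a constant term. Hence $V\in\mathbb Z[\delta_1,\ldots,\delta_{300}]$ defines a plant, which we call *the plant of $\mathcal T$*. In the rest of this section $\mathcal B$ refers to this plant.

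**Lemma 4.1**

*(a) $\nu^Nz_3\in\mathcal B$ and $\nu^Nz_0-\nu^N\Omega^{(-100)}\in\mathcal B$.*

*(b) $MW_\rho\in\mathcal B$ for $\rho=10,\ldots,90$.*

*(c) If $\Omega\in\mathcal B$, then $\mathcal B=\mathcal S$.*

**Proof:** By (7),
$$p_1\omega=\nu^{2N}p_0p_2 .\tag{8}$$
Thus every $p_1^NW_\rho$ is a polynomial in the $p_i$. Let $\pi$ be a monomial in the $p_i$, and consider the equation
$$\pi z_t=\pi u_t+\sum_\rho\pi W_\rho^{(t-\rho)} .\tag{9}$$
The term $\pi u_t$ belongs to $\mathcal B$. So does the term with index $\rho$, whenever $p_{t-\rho+1}^N$ divides $\pi$.

(a) Take $\pi=\nu^N$. For $t=3$, the numbers $t-\rho+1$ are $-6,-16,\ldots,-96$, and they all lie in $D$. For $t=0$ and $\rho\le90$, they are $-9,-19,\ldots,-89$, which also lie in $D$. In this second case only the term with $\rho=100$ remains.

(b) Fix $\rho\le90$ and take $\pi=\mu^N$. For $\rho'\ne\rho$, the number $\rho-\rho'+1$ lies in $[-89,81]$, is congruent to $1$ modulo $10$, and differs from $1$. It is therefore in $D$, and (9) with $t=\rho$ gives
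$$\mu^Nz_\rho-\mu^NW_\rho\in\mathcal B .$$
For every $\rho'$, the number $\rho-\rho'-1$ lies in $[-91,79]$ and is congruent to $9$ modulo $10$. It too is in $D$, and (9) with $t=\rho-2$ gives $\mu^Nz_{\rho-2}\in\mathcal B$. By (7),
$$p_{\rho-2}\,\mu^Nz_\rho=p_{\rho-1}\,\mu^Nz_{\rho-2}\in\mathcal B .$$
Hence $p_{\rho-2}\mu^NW_\rho\in\mathcal B$. Since $\rho-2\in D$, the monomial $p_{\rho-2}\mu^N$ divides $M$.

(c) If $\Omega\in\mathcal B$, then all its shifts are in $\mathcal B$. By (a), $\omega=(\nu^Nz_0)(\nu^Nz_3)\in\mathcal B$. So all the $W_\rho$ and their shifts lie in $\mathcal B$, and so does $z_t=u_t+V_t$. $\Box$

The next two theorems describe the output of the MP-Algorithm.

**Theorem 4.1** *If $\mathcal T$ is mortal, then its plant is unimodular.*

**Proof:** Suppose that the plant is not unimodular. By Proposition 2.1 and Lemma 4.1(c), $\Omega\notin\mathcal B$. Hence
$$\mathfrak c=\{b\in\mathcal B:\ b\,\Omega\in\mathcal B\}$$
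is a proper ideal of $\mathcal B$. Let $\mathfrak p$ be a prime ideal containing it.

We use Chevalley's extension theorem [9, Theorem 10.2]: for a subring of a field and a prime ideal of that subring, there is a valuation of the field that is non-negative on the subring, and whose positive elements in the subring are exactly those of the ideal. Let $v$ be such a valuation for $\mathcal B$ and $\mathfrak p$, on the fraction field of $\mathcal S$. It is trivial on $\mathbb R$, since $\mathbb R\subset\mathcal B$.

Call an integer $a$ *active* if $v(\mu^{(a)})=0$ and $v(p_{a+1})>0$.

By (8), $p_1\in\mathfrak c$. By Lemma 4.1(b), $(1-M)\Omega=MW_{90}\in\mathcal B$, so $1-M\in\mathfrak c$. Thus $v(p_1)>0$ and $v(M)=0$, which means that $0$ is active.

Now let $a$ be active. All the $p_t$ have non-negative values, so $v(p_{a+i})=0$ for each $i\in D$. Since $0,2\in D$, equation (8) gives
$$v(\omega^{(a)})=-v(p_{a+1}).$$
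Also $v(M^{(a)})=0$, so Lemma 4.1(b) gives $v(W_\rho^{(a)})\ge0$ for $\rho\le90$. By the definition of the $W_\rho$,
$$v\big(f_i(\mathbf x^{(a-100)},\mathbf x^{(a)})\big)\ge N\,v(p_{a+1})\quad(1\le i\le7),\qquad v(\mu^{(a-100)}-1)>0 .\tag{10}$$
The last inequality gives $v(\mu^{(a-100)})=0$. The first one, for $i=1$, concerns $p_{a+1}-p_{a-99}$, and it gives $v(p_{a-99})>0$. Hence $a-100$ is active too.

By induction, (10) holds for all $a=100j$ with $j\le0$. The tuples $x_j=\mathbf x^{(100j)}$ therefore satisfy (5), and $\mathcal T$ is immortal by Proposition 3.1(b). $\Box$

**Theorem 4.2** *If $\mathcal T$ is immortal, then there is a constant $C$ with the following property. For every $g\in(0,1)$, the plant of $\mathcal T$ has a trajectory such that*
$$|y(t)|,|u(t)|\le C\ \text{ for all }t,\qquad z(t)=1/g\ \text{ for }t\in100\mathbb Z,\qquad |z(t)|\le C\ \text{ for all other }t.$$

**Proof:** Take the points $x_j$ of Proposition 3.1(a). For each $a=100j$, set
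$$z_a=1/g,\qquad z_{a-1}=z_{a+1}=g,$$
$$(z_{a-4},z_{a-14},z_{a-24},z_{a-34},z_{a-44})=(\alpha_j,\bar\alpha_j,\beta_j,\bar\beta_j,\lambda_j),$$
and set all the remaining $z_t$ equal to $1$. Below, "bounded" means bounded independently of $g$ and of time.

We have $p_{a-1}=p_a=1$ and $p_{a-2}=p_{a+1}=g$. Every other $p_t$ equals $1$, except possibly when $t\equiv5,6\pmod{10}$. All the $p_t$ lie in $(0,J]$, so $y$ is bounded. Moreover,
$$\mu^{(a)}=\nu^{(a)}=1,\qquad \mathbf x^{(a)}=x_j,\qquad \omega^{(a)}=1/g .$$
Consequently
$$W_\rho^{(a)}=0\quad(\rho\le90),\qquad W_{100}^{(a)}=1/g=z_{a+100}.\tag{11}$$

Now let $c\notin100\mathbb Z$. If also $c+3\notin100\mathbb Z$, then every factor of $\omega^{(c)}$ is bounded. If $c+3\in100\mathbb Z$, the only large factor is $z_{c+3}=1/g$. Since $4\in D$, it is cancelled by the factor $p_{c+4}=g$ of $\nu^{(c)}$. So $\omega^{(c)}$ is bounded in both cases, and therefore all the $W_\rho^{(c)}$ are bounded.

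Finally, consider $u_t=z_t-\sum_\rho W_\rho^{(t-\rho)}$. For $t\notin100\mathbb Z$, all its terms are bounded. For $t\in100\mathbb Z$, the terms $z_t$ and $W_{100}^{(t-100)}$ cancel by (11), and the others are bounded. $\Box$

## 5 The Model Matching Problem

We consider controllers of the form
$$u(t)=r(t)-K\big(y(t),y(t-1),\ldots;\ u(t-1),u(t-2),\ldots\big),\tag{12}$$
where $r$ is the reference signal.

**Definition 5.1** The controller (12) is *admissible* if $K$ is a real function on the pairs of bounded past sequences, and is bounded on each ball of the supremum norm. It *matches* the linear model $A_d$ if $A_dz=r$ for every reference $r$ and every bounded solution of (2), (12) on $\mathbb Z$.

Every continuous function of finitely many real samples is admissible, and so in particular is every polynomial. Each bounded trajectory of the plant solves (12) for exactly one $r$. Thus matching means that $A_dz(t)=u(t)+K$ along all bounded trajectories. For a polynomial $K$, this is the first equation of (3) with $H=\epsilon_0+K$.

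We shall also use the following notion of detectability, from [15]. Let $\mathbf z(t)=(z(t-1),\ldots,z(t-300))$ be the state. The plant is *input/output-to-state stable* if all its trajectories satisfy
$$|\mathbf z(t)|\le h_1(|\mathbf z(0)|,t)+h_2\Big(\max_{0\le s\le t}\big(|y(s)|+|u(s)|\big)\Big)\qquad(t\ge0).\tag{13}$$
Here $h_2$ and each $h_1(\cdot,t)$ are continuous increasing functions that vanish at zero, and $h_1(c,t)$ decreases to zero as $t\to\infty$.

**Theorem 5.1** *Fix a linear model $A_d$ with $1+a_1+\cdots+a_k\ne0$, for instance any asymptotically stable one. For the plant of a Turing machine $\mathcal T$, the following are equivalent:*

*(a) $\mathcal T$ is mortal.*

*(b) The Bezout identity $H\ast[B,A]=\delta_0$ has a polynomial solution.*

*(c) Some polynomial controller matches $A_d$.*

*(d) Some admissible controller matches $A_d$.*

*(e) There is a polynomial equation of the form (1) that holds on all trajectories.*

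*(f) The plant is input/output-to-state stable.*

*Consequently, each of the properties (b)–(f) is undecidable for the plants with $B=\delta_1\delta_2$ and $V\in\mathbb Z[\delta_1,\ldots,\delta_{300}]$.*

**Proof:** There are two cases.

**Case I: $\mathcal T$ is mortal.** Theorem 4.1 gives (b). Proposition 2.1 then gives (c), and hence (d). The polynomial $B\ast H$ involves only positive delays, and $y=(B\ast H)[y,u]$ on every trajectory. This is (e).

The zero trajectory shows that $H$ has no constant term. So, for some $T$, the state $\mathbf z(t)$ is a fixed polynomial function, vanishing at zero, of the $y(s),u(s)$ with $t-T\le s\le t$. For each of the finitely many $t$ with $0\le t<T$, it is also a polynomial function, vanishing at zero, of $\mathbf z(0),u(0),\ldots,u(t-1)$. Therefore (13) holds with $h_1(c,t)=2^{T-t}h_2(c)$, where $h_2$ is a suitable polynomial with positive coefficients and no constant term. This is (f).

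**Case II: $\mathcal T$ is immortal.** We use the trajectories of Theorem 4.2, each of which is bounded.

Put $a_0=1$. Since $\sum a_i\neq0$, there is an integer $t$ for which the sum $c$ of the $a_i$ with $i\equiv t\pmod{100}$ is non-zero. Then $A_dz(t)=c/g+O(1)$ as $g\to0$. For an admissible controller, however, $u(t)+K$ stays bounded as $g\to0$. So (d) fails, and with it (c) and (b).

Next, modify the trajectory as follows. Keep $z(t)$ for $t\le0$, put $z(1)=1$, and choose $z(2)$ so that $u(2)=0$. The values $y(t)$ for $t\le1$ and $u(t)$ for $t\le0$ do not change, while $u(1)$ changes by $1-g$. The right-hand side of (1) at $t=2$ thus stays bounded as $g\to0$. But $y(2)=z(1)z(0)=1/g$. So (e) fails.

Finally, on the original trajectory $\limsup_{t\to\infty}|\mathbf z(t)|\ge1/g$. Inequality (13) would give $1/g\le h_2(2C)$ for all $g\in(0,1)$, which is impossible. So (f) fails.

This proves the equivalence. The last assertion follows from the MP-Algorithm and Theorem 3.1. $\Box$

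**Corollary 5.1** *Let $\mathbb K$ be a field of characteristic zero. Regard $\mathbb K[\delta_0,\delta_1,\ldots]$ as the ring of difference polynomials in one unknown, with a shift that fixes $\mathbb K$ and sends $\delta_i$ to $\delta_{i+1}$.*

*(a) Given $A\in\mathbb Z[\delta_0,\ldots,\delta_{300}]$, it is undecidable whether $A$, $\delta_1\delta_2$ and their shifts generate this ring over $\mathbb K$.*

*(b) Among the $A$ for which they do, no computable function of $A$ bounds the delays needed in a solution $H$ of the Bezout identity.*

**Proof:** The two polynomials generate the ring exactly when $H\ast[\delta_1\delta_2,A]=\delta_0$ is solvable over $\mathbb K$. Once the monomials of $H$ are chosen, this is a linear system with rational coefficients. Its solvability is therefore the same over $\mathbb K$, $\mathbb Q$ and $\mathbb R$, and (a) follows from Theorem 5.1.

A computable bound on the delays would reduce the question to membership in a given finitely generated subalgebra of a polynomial ring over $\mathbb Q$. That problem is decidable by Gröbner bases [13], which contradicts (a). $\Box$

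**Remark 5.1** The boundedness requirement in Definition 5.1 cannot be omitted from Theorem 5.1. For every machine, both $p_1\Omega$ and $(1-M)\Omega$ belong to $\mathcal B$. On a trajectory, $p_1=0$ forces $p_0p_2=0$ by (7), and hence $M=0$. So the denominator in
$$\Omega=\frac{p_1\cdot p_1\Omega+(1-M)\cdot(1-M)\Omega}{p_1^2+(1-M)^2}$$
never vanishes on a real trajectory. Arguing as in Lemma 4.1(c) and Proposition 2.1, we can always recover $z(t)$ rationally from finitely many present and past samples of $y$ and $u$. Thus the state of each of our plants is exactly determined by its signals. What cannot be decided is whether the recovery can be made bounded on bounded data.

## 6 Concluding Remark

The Euclidean solution of the Bezout identity extends to all the plants of Definition 2.1 that have a non-zero linear sensor. Once the sensor multiplies two consecutive samples, no algorithm decides the identity, even for one input, one output and bounded order. A symbolic design method that covers this class must therefore either miss some solvable cases or fail to terminate on some unsolvable ones. We have made no attempt to reduce the order 300. The degree of $V$ grows with the machine, and the case of bounded degree is left open.

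## References

[1] S. S. Abhyankar and T. T. Moh, Embeddings of the line in the plane, *J. Reine Angew. Math.* 276 (1975), 148–166.

[2] K. J. Åström and B. Wittenmark, *Computer-Controlled Systems: Theory and Design*, 3rd ed., Prentice Hall, 1997.

[3] J. Belikov, M. Halás, Ü. Kotta and C. H. Moog, Model matching problem for discrete-time nonlinear systems, *Proc. Estonian Acad. Sci.* 64 (2015), 457–472.

[4] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, *Theoret. Comput. Sci.* 255 (2001), 687–696.

[5] R. M. Cohn, *Difference Algebra*, Interscience, 1965.

[6] G. A. Hedlund, Endomorphisms and automorphisms of the shift dynamical system, *Math. Systems Theory* 3 (1969), 320–375.

[7] P. K. Hooper, The undecidability of the Turing machine immortality problem, *J. Symbolic Logic* 31 (1966), 219–234.

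[8] S. Kotsios, The model matching problem for a general class of non-linear discrete input-output systems with cross-products. An algorithmic approach, arXiv:math/0611280.

[9] H. Matsumura, *Commutative Ring Theory*, Cambridge University Press, 1986.

[10] C. Moore, Unpredictability and undecidability in dynamical systems, *Phys. Rev. Lett.* 64 (1990), 2354–2357.

[11] A. Ovchinnikov, G. Pogudin and T. Scanlon, Effective difference elimination and Nullstellensatz, arXiv:1712.01412.

[12] G. Pogudin, T. Scanlon and M. Wibmer, Solving difference equations in sequences: universality and undecidability, arXiv:1909.03239.

[13] D. Shannon and M. Sweedler, Using Gröbner bases to determine algebra membership, split surjective algebra homomorphisms determine birational equivalence, *J. Symbolic Comput.* 6 (1988), 267–273.

[14] E. D. Sontag, Discrete-time polynomial systems with inputs and outputs: structure, reachability, observability, and minimal realizations, arXiv:2609.36423 (revised version of his 1976 thesis).

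[15] E. D. Sontag and Y. Wang, Output-to-state stability and detectability of nonlinear systems, *Systems Control Lett.* 29 (1997), 279–290.

[16] M. Suzuki, Propriétés topologiques des polynômes de deux variables complexes, et automorphismes algébriques de l'espace $\mathbb C^2$, *J. Math. Soc. Japan* 26 (1974), 241–257.

[17] U. Umirbaev, Algorithmic problems for differential polynomial algebras, *J. Algebra* 455 (2016), 77–92.

[18] M. S. Verma, Coprime fractional representations and stability of non-linear feedback systems, *Internat. J. Control* 48 (1988), 897–918.
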